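\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Msp}{M_{\mathrm{sp}}}
\newcommand{\Psp}{P_{\mathrm{sp}}}

\begin{document}
\title{On the Radial Dimension of Codes for the Gaussian Channel: Asymptotically Optimal Ensembles and Code Sizes, Uniformly in the SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a factor $1+o(1)$, the size of the largest code for the additive white Gaussian noise channel with blocklength $N$, maximal power $P$, and fixed average block error probability. The only assumption is that $N$ and $NP$ tend to infinity, so the signal-to-noise ratio may otherwise vary freely with $N$. The size equals Shannon's 1959 sphere packing value times $\exp(G(\sqrt{N/P})-\gamma)$, where $\gamma$ is Euler's constant. The function $G$ measures the information that the norm of a codeword can carry. It is the Legendre transform of the capacity of the scalar optical intensity channel. A random ensemble with suitably distributed norms attains this size.

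Consequently, spherical codes are asymptotically optimal if and only if $P=o(N)$. The sphere packing value is eventually exceeded when $P/N$ tends to a limit above a threshold between $17$ and $52$, and the term $\frac12\ln N$ of the normal approximation disappears once $P$ is of order $N$. For $P$ proportional to $N$ and rates strictly between the critical rate and capacity, the exact asymptotics of the smallest error probability are found under equal, maximal, and average power constraints. The three constants are all different.
\end{abstract}

\section{Introduction}

Shannon \cite{shannon} posed the coding problem for the additive white Gaussian noise (AWGN) channel under three constraints: equal, maximal, and average power. For equal power, he enclosed the best code between the uniform spherical ensemble and the sphere packing bound. He reduced the other two problems to this one, and the hypersphere has been the standard place for codewords since then.

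M\"uller \cite{mueller} computed exact ensemble averages by an extreme value method and made two observations. The spherical ensemble misses the sphere packing bound only by a small constant factor. At high signal-to-noise ratio (SNR) and short blocklength, however, the independent identically distributed (i.i.d.) Gaussian ensemble outperforms both of them, because it also uses the norm of the codeword. This raises three questions. How should the norms be distributed? How much is gained? Can a designed code gain more than the best ensemble?

For fixed SNR and fixed error probability, the logarithm of the largest code size is known up to a bounded term \cite{ppv,tan,yavas}. The tightest bracket under a maximal power constraint is due to Taricco \cite{taricco}. He shows that the sphere packing bound remains asymptotically valid and that the spherical ensemble lies $\gamma=0.577\ldots$ nats below it. He also reports a draft that lowers the bound for equal power by $0.0529$ nats. Zlatanov \cite{zlatanov} studies the gap for spherical codes at fixed blocklength and high SNR. Separate expansions with bounded remainder exist for infinite bandwidth \cite{ppvenergy} and for infinite constellations \cite{ingber}. It is also known that codewords inside the sphere can help at finite blocklength \cite{vazquez,bao}, and that concentric shells maximize mutual information under an amplitude constraint \cite{smith,rassouli}. These works do not determine the best code size up to a factor $1+o(1)$, nor where spherical codes cease to be optimal.

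The results of this paper are the following.
\begin{itemize}
\item For fixed average error probability and a maximal power constraint, the largest code size is found up to a factor $1+o(1)$ whenever $N\to\infty$ and $NP\to\infty$. It is attained by an ensemble with independent, uniformly distributed directions.
\item In this regime, the best distribution of the norms is identified. The distance of a codeword from the outer sphere acts as the input of an optical intensity channel \cite{lmw}. It yields an asymptotic gain exactly when $P/N$ does not vanish.
\item The third-order term of the normal approximation is obtained uniformly in the SNR, and the sphere packing bound is shown to fail beyond a sharp threshold for $P/N$.
\item For $P$ proportional to $N$ and rates strictly between the critical rate and capacity, all three of Shannon's problems are solved up to a factor $1+o(1)$ in the error probability.
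\end{itemize}

Section~\ref{sec:results} states the results. Section~\ref{sec:method} turns the extreme value method into a converse for arbitrary codes. Section~\ref{sec:sphere} applies it to the spherical ensemble and Section~\ref{sec:shells} to ensembles with several shells. Section~\ref{sec:exp} treats exponentially small error probabilities. Section~\ref{sec:num} locates the threshold numerically, and Section~\ref{sec:conc} concludes.

\section{Setting and Results}
\label{sec:results}

The received word is $\by=\bc+\bz$, where $\bz$ is standard Gaussian in $\mathbb R^N$. Messages are equiprobable and decoding is by maximum likelihood. Put $A=\sqrt{NP}$. Equal power means $\|\bc\|=A$ for all codewords, maximal power means $\|\bc\|\le A$, and average power means that the mean of $\|\bc\|^2$ over the code is at most $A^2$. We call $A-\|\bc\|$ the \emph{depth} of $\bc$.

The noise component along the transmitted codeword is denoted by $z$, and the norm of the remaining noise by $\chi$. They are independent, $z$ is standard Gaussian, and $\chi^2$ is chi-square with $N-1$ degrees of freedom. The standard Gaussian density and tail are $\phi$ and $Q$. We abbreviate
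\[
s=\sqrt{\frac{NP}{1+P}},\quad a=\sqrt{\frac NP},\quad b=\frac{\sqrt{NP}}{1+P},\quad C=\frac12\ln(1+P),\quad V=\frac{P(2+P)}{2(1+P)^2}.
\]
Note that $\frac12\min(N,NP)\le s^2\le\min(N,NP)$ and $s^2/2\le NV\le s^2$.

Let $\omega(\theta)$ be the normalized area of a cap with half-angle $\theta$. For $\|\bc\|=A$, let $\Theta$ be the angle between $\bc$ and $\by$, and put
\[
\alpha(x)=\Pr(\omega(\Theta)\le x).
\]
The sphere packing bound \cite{shannon} says that $M$ codewords of equal power have error probability at least $\Psp=1-\alpha(1/M)$. Given $\varepsilon\in(0,1)$, define the real number $\Msp$ by $\alpha(1/\Msp)=1-\varepsilon$. Let $M_{\rm eq}$ and $M_{\max}$ be the largest code sizes with average error probability at most $\varepsilon$ under equal and maximal power, respectively.

The \emph{radial gain} is
\begin{equation}
G(a)=\sup_{D\ge0}\ \bigl[I(D;D+z)-a\,\E D\bigr],
\label{defG}
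\end{equation}
where $D$ has finite mean and is independent of $z$. The channel $D\mapsto D+z$ with nonnegative input and a constraint on $\E D$ is the optical intensity channel of \cite{lmw}.

\begin{theorem}
\label{thm:main}
Fix $\varepsilon\in(0,1)$. Along every sequence of pairs $(N,P)$ with $N\to\infty$ and $NP\to\infty$,
\begin{align}
\ln M_{\rm eq}&=\ln\Msp-\gamma+o(1),\label{maineq}\\
\ln M_{\max}&=\ln\Msp-\gamma+G\bigl(\sqrt{N/P}\bigr)+o(1).\label{mainmax}
\end{align}
Both values are attained by ensembles of i.i.d.\ codewords with a rotationally invariant distribution.
\end{theorem}

Since the sequence is arbitrary, the remainders are uniform in $P$ as $s\to\infty$.

\begin{corollary}
\label{cor}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item $M_{\max}/M_{\rm eq}\to1$ if and only if $P/N\to0$.
\item The normal approximation reads
\[
\ln M_{\max}=NC-\sqrt{NV}\,Q^{-1}(\varepsilon)+\ln\Bigl(1+\frac{\sqrt{NP}}{1+P}\Bigr)+O(1).
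\]
\item There is a number $p^*\in(17,52)$, independent of $\varepsilon$, with the following property. If $P/N\to p\in[0,\infty]$, then eventually $M_{\max}<\Msp$ for $p<p^*$ and $M_{\max}>\Msp$ for $p>p^*$.
\end{enumerate}
\end{corollary}

At high SNR, the critical rate approaches $C-\frac12\ln2$. The second theorem concerns the rates between it and capacity.

\begin{theorem}
\label{thm:exp}
Let $N\to\infty$, $\sqrt{N/P}\to a_0\in(0,\infty)$, and $C-\frac1N\ln M\to\frac12\ln(1+\rho)$ with $0<\rho<1$. For a real random variable $D$ independent of $z$, let $p_{D,\rho}$ be the density of $D+\sqrt{1+\rho}\,z$ and
\[
J(D)=\int p_{D,\rho}(T)^{1+\rho}\,{\rm e}^{\rho a_0T}\,\dd T .
\]
The smallest average error probability of a code with $M$ codewords is $(1+o(1))\,\Gamma(1-\rho)\,j\,\Psp$, where $j$ equals
\[
j_{\rm eq}=1,\qquad j_{\max}=\min_{D\ge0}\frac{J(D)}{J(0)},\qquad j_{\rm av}=\min_{\E|D|<\infty,\ \E D\ge0}\frac{J(D)}{J(0)}
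\]
under equal, maximal, and average power, respectively. Moreover, $0<j_{\rm av}<j_{\max}<1$.
\end{theorem}

\section{The Extreme Value Method for Arbitrary Codes}
\label{sec:method}

Small independent random caps of total area $\Lambda$ cover, on average, a fraction $1-{\rm e}^{-\Lambda}$ of the sphere. This is the doubly exponential law behind the calculations in \cite{mueller}. We show that no placement of caps of comparable angles covers noticeably more.

The main tool is \v{S}id\'ak's inequality \cite{sidak}: for a centered Gaussian vector $(g_j)$ and numbers $t_j\ge0$,
\[
\Pr(|g_j|\le t_j\ \forall j)\ge\prod_j\Pr(|g_j|\le t_j).
\]
Hoehner and Kur \cite{hoehner} used it for $\exp(o(\sqrt N))$ equal caps in antipodal pairs. We apply it locally, which removes the limit on the number of caps. Antipodality is removed by rotating two independent copies by $45^\circ$, a standard device for Gaussian correlation inequalities \cite{ssz}. For half-spaces of equal probability, a sharp comparison is given in \cite{mulgund}.

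\subsection{Half-Spaces}

\begin{lemma}
\label{lem:half}
For every $\eta>0$ there is a $\beta>0$ with the following property. If finitely many half-spaces have standard Gaussian probabilities $p_j\le Q(\beta)$, then their union has probability at most $1-\exp(-\sum_jp_j)+\eta$.
\end{lemma}

\begin{proof}
We may assume $\Lambda=\sum_jp_j\le\ln(1/\eta)$. Write the half-spaces as $\langle\bu_j,\cdot\rangle>t_j$ with unit vectors $\bu_j$ and $t_j\ge\beta$. Let $p_0$ be the probability of avoiding all of them.

For independent standard Gaussian vectors $\bg,\bg'$, the vectors $(\bg\pm\bg')/\sqrt2$ are again independent and standard. Both avoid half-space $j$ exactly when
\[
|\langle\bu_j,\bg'\rangle|\le\sqrt2\,t_j-\langle\bu_j,\bg\rangle .
\]
Let $q_j$ be the conditional probability, given $\bg$, that this fails. Then $\E q_j\le2p_j$, and \v{S}id\'ak's inequality gives $p_0^2\ge\E\prod_j(1-q_j)$.

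The inequalities $\langle\bu_j,\bg\rangle\le\frac54t_j$ hold for all $j$, except with probability at most $\sum_jQ(\frac54t_j)\le\Lambda{\rm e}^{-\beta^2/4}$. When they hold, $q_j\le\bar q=2Q(\beta/7)$, and so $1-q_j\ge\exp(-q_j/(1-\bar q))$. By Jensen's inequality,
\[
p_0^2\ge{\rm e}^{-2\Lambda/(1-\bar q)}-\Lambda{\rm e}^{-\beta^2/4}.
\]
As $\beta\to\infty$, the right-hand side tends to ${\rm e}^{-2\Lambda}$ uniformly for bounded $\Lambda$.
\end{proof}

\subsection{Caps}

Let $v_N$ be the volume of the unit ball in $\mathbb R^N$, $S_N=Nv_N$ its surface area, and $v(r)=v_Nr^N$. Recall that $v_{N-1}/v_N\sim\sqrt{N/2\pi}$. The derivative of $\sin^{N-1}\theta/\cos\theta$ is $(N-1+\tan^2\theta)\sin^{N-2}\theta$. Integration gives, for $\theta<\pi/2$,
\begin{equation}
\omega(\theta)=\frac{v_{N-1}\sin^{N-1}\theta}{(1+\vartheta)\,S_N\cos\theta},\qquad
\frac{\dd\ln\omega}{\dd\theta}=(1+\vartheta)(N-1)\cot\theta,\qquad 0\le\vartheta\le\frac{\tan^2\theta}{N-1}.
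\label{cap}
\end{equation}
For $N\ge3$, the cap area is also a log-concave function of $\cos\theta$, since it is a tail integral of $(1-x^2)^{(N-3)/2}$.

\begin{lemma}
\label{lem:caps}
Fix $\eta>0$, and let $t>0$ be such that $Nt^2/(1+t^2)$ is sufficiently large. Then finitely many caps with $t\le\cot\theta_j\le4t$ and total area $\Lambda=\sum_j\omega(\theta_j)$ cover at most a fraction $1-{\rm e}^{-\Lambda}+\eta$ of the sphere.
\end{lemma}

\begin{proof}
We argue along a sequence with $N\to\infty$ and $Nt^2\to\infty$, and may assume $\Lambda\le\ln(1/\eta)$. Take $\beta$ from Lemma~\ref{lem:half} for $\eta/2$ and a constant $K\ge6\beta$. Put $\tau=K/(Nt)$ and $N'=N-N^{2/3}$. Note that $\tau^2N\to0$.

Let $\bx_0$ be uniform on the unit sphere, and let $\bg$ be standard Gaussian in the hyperplane orthogonal to $\bx_0$. Then
\[
\bx=\frac{\bx_0+\tau\bg}{\sqrt{1+\tau^2\|\bg\|^2}}
\]
is uniform on the sphere and independent of $\|\bg\|$. We have $\|\bg\|^2\ge N'$ with probability $1-o(1)$. In that case, $\bx$ can lie in the cap with center $\bu_j$ only if
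\[
\langle\bu_j,\bx_0+\tau\bg\rangle\ge\cos\theta_j\sqrt{1+\tau^2N'}.
\]
Given $\bx_0$, this is a half-space for $\bg$. Call its conditional probability $p_j$.

First we bound $\E p_j$. The half-space condition implies
$\langle\bu_j,\bx\rangle\ge\cos\theta_j\,[1-\frac12\tau^2(\|\bg\|^2-N')_+]$. By \eqref{cap}, we have $\cos\theta_j\,|\dd\ln\omega/\dd\cos\theta|\le17Nt^2$ at $\theta_j$. Log-concavity then yields
\begin{equation}
\E p_j\le\omega(\theta_j)\,\E\exp\bigl(9K^2(\|\bg\|^2-N')_+/N\bigr)=(1+o(1))\,\omega(\theta_j),
\label{meanp}
\end{equation}
uniformly in $j$.

Next we show that all $p_j$ are small with high probability. Let $\varphi$ be the angle between $\bu_j$ and $\bx_0$. If $p_j>Q(\beta)$, then
\[
\cos\varphi+\beta\tau\sin\varphi\ge\cos\theta_j\sqrt{1+\tau^2N'}.
\]
The left-hand side is $\sqrt{1+\beta^2\tau^2}\cos\varphi'$ with $\varphi'=|\varphi-\arctan\beta\tau|$. Hence, for large $N$, $\cos\varphi'-\cos\theta_j\ge\frac13\tau^2N\cos\theta_j$. This gives $\theta_j-\varphi'\ge\frac13\tau^2N\cot\theta_j\ge K\tau/3$, and therefore $\varphi\le\theta_j-K\tau/6$. By \eqref{cap}, the last event has probability at most $\omega(\theta_j){\rm e}^{-K^2/7}$.

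Now apply Lemma~\ref{lem:half} conditionally on $\bx_0$, followed by Jensen's inequality and \eqref{meanp}. The covered fraction is at most
\[
1-{\rm e}^{-\Lambda}+\eta/2+\Lambda{\rm e}^{-K^2/7}+o(1).
\]
Choosing $K$ large completes the proof.
\end{proof}

\subsection{The Converse}

For a finite family $\cC$ of codewords, let $\Sigma(\cC)=\int\max_{\bc\in\cC}\phi_N(\by-\bc)\,\dd\by$, where $\phi_N$ is the density of $\bz$. The probability of correct decoding is $\Sigma(\cC)/|\cC|$, and $\Sigma$ is subadditive.

Let $\nu$ be standard exponential and independent of $\bz$, and put $R^2=\|\bz\|^2+2\nu$. The point $(\bz,\phi_N(\bz){\rm e}^{-\nu})$ is uniform under the graph of $\phi_N$. Thus, given $R=r$, the noise is uniform in the ball of radius $r$. With the measure $\mu(\dd\by,\dd r)=\dd\by\,\Pr(R\in\dd r)/v(r)$, we obtain
\begin{equation}
\Sigma(\cC)=\mu\Bigl\{\min_{\bc\in\cC}\|\by-\bc\|<r\Bigr\},\qquad
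\int_{\|\by-\bc\|<r}\Psi(\by,r)\,\dd\mu=\E\,\Psi(\bc+\bz,R)
\label{layers}
\end{equation}
for every $\Psi\ge0$.

On the sphere of radius $\|\by\|$, the points within distance $r$ of a codeword of norm $B$ form a cap. Call its normalized area $\omega_B(\by,r)$. It is also the probability that a uniform codeword of norm $B$ is within distance $r$ of $\by$. By the law of cosines, its half-angle satisfies
\begin{equation}
\|\by\|\cos\theta=B+u,\qquad\|\by\|\sin\theta=\sqrt{r^2-u^2},\qquad u=\frac{\|\by\|^2-B^2-r^2}{2B},
\label{triangle}
\end{equation}
whenever $|u|<r$.

Let $\Xi$ be another independent standard exponential variable, so that $1-{\rm e}^{-x}=\E\min(x,\Xi)$ and $\E\ln\Xi=-\gamma$. For $0<\eta<1/{\rm e}$, let $\Xi_\eta$ be $\Xi$ clipped to the interval $[x_\eta,\ln(1/\eta)]$, where $x_\eta>0$ solves $x=1-{\rm e}^{-x}+\eta$. Comparing derivatives shows that
\begin{equation}
\min\{x,\ 1,\ 1-{\rm e}^{-x}+\eta\}=\E\min(x,\Xi_\eta).
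\label{clip}
\end{equation}
As $\eta\to0$, we have $\E\ln\Xi_\eta\to-\gamma$.

\begin{proposition}
\label{prop}
Fix $\eta\in(0,1/{\rm e})$ and let $s\to\infty$. Let $\lambda(\by,r)\ge0$ depend on $\by$ only through $\|\by\|$. Put
\[
g(B)=\Pr\bigl(\lambda(\bc+\bz,R)<\Xi_\eta\bigr)\ \text{ for }\|\bc\|=B,\qquad H(x)=\E[\Xi_\eta 1_{\Xi_\eta\le x}].
\]
Uniformly over all $\cC$ with norms in $[A/2,A]$,
\[
\Sigma(\cC)\le\sum_{\bc\in\cC}\bigl[g(\|\bc\|)+o(1/s)\bigr]+\int H(\lambda)\,\dd\mu .
\]
\end{proposition}

\begin{proof}
Call a cap regular if $\sqrt P/3\le\cot\theta\le4\sqrt P/3$. At the point $(\bc+\bz,R)$, the cap of $\bc$ has $u=z-\nu/B$. By \eqref{triangle}, it is regular if $|z|\le s/100$, $\nu\le s^2/1000$, and $|\chi^2-N|\le N/100$. These conditions fail with a probability that is exponentially small in $s^2$. By \eqref{layers}, irregular caps thus contribute $o(1/s)$ per codeword to $\Sigma(\cC)$.

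For fixed $\|\by\|$ and $r$, put $\Lambda=\sum_{\bc}\omega_{\|\bc\|}(\by,r)$. By Lemma~\ref{lem:caps} and \eqref{clip}, the regular caps cover a fraction of at most
\[
\E\min(\Lambda,\Xi_\eta)\le\Lambda\Pr(\lambda<\Xi_\eta)+H(\lambda).
\]
Integrate with respect to $\mu$, and use \eqref{layers} and the rotational invariance of $\lambda$.
\end{proof}

The function $\lambda$ plays the role of the auxiliary output distribution in the meta-converse \cite{ppv}.

For deep codewords, the usual threshold bound suffices. Let $\imath(B)$ be the log-likelihood ratio of the output against $\mathcal N(0,(1+P)I)$ when a codeword of norm $B\le A$ is sent:
\[
\imath(B)=NC+\frac{B^2+2Bz-P\|\bz\|^2}{2(1+P)}.
\]
Splitting each likelihood ratio at the level $M/s^2$ gives, for any $M>0$,
\begin{equation}
\Sigma(\cC)\le\frac M{s^2}+\sum_{\bc\in\cC}\Pr\Bigl(\imath(\|\bc\|)>\ln\frac M{s^2}\Bigr).
\label{threshold}
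\end{equation}
We also note that
\begin{equation}
\imath(B)\le\imath(A)-\frac{A^2-B^2}{4(1+P)}\qquad\text{if }z\ge-A/4 .
\label{deep}
\end{equation}

\section{Uniform Spherical Ensemble}
\label{sec:sphere}

Put $q=Q^{-1}(\varepsilon)$ and $f=\phi(q)/\sqrt{NV}$, which is of order $1/s$. For fixed $P$, the following estimates are contained in \cite{yavas,taricco}. The uniform version is proved in the appendix.

\begin{lemma}
\label{lem:sp}
As $s\to\infty$,
\begin{equation}
\ln\Msp=NC-\sqrt{NV}\,q+\ln b+O(1).
\label{msp}
\end{equation}
Furthermore, $\alpha({\rm e}^x/\Msp)-(1-\varepsilon)$ equals $f\,(x+o(1))$ uniformly for bounded $x$, and it is $O(|x|/s)$ uniformly for all $x$.
\end{lemma}

In this section, $M=\lceil\Msp{\rm e}^\Delta\rceil$ with a constant $\Delta$. Removing the worst codewords does not increase the average error probability. It therefore suffices to achieve every $\Delta<-\gamma$ and to exclude every $\Delta>-\gamma$.

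\subsection{Equal Power}

The number $\min(\omega_A(\by,r),x)$ is the probability that a uniform codeword is within distance $r$ of $\by$ and also lies in the cap of area $x$ around the direction of $\by$. Hence
\begin{equation}
\int\min(\omega_A,x)\,\dd\mu=\alpha(x).
\label{alpha}
\end{equation}
By \eqref{layers}, the spherical ensemble has average success probability
\[
\frac1M\int\bigl[1-(1-\omega_A)^M\bigr]\dd\mu\ \ge\ \E\,\alpha(\Xi/M)=1-\varepsilon+f\,(-\gamma-\Delta+o(1)).
\]
The last step uses Lemma~\ref{lem:sp} and dominated convergence. This achieves every $\Delta<-\gamma$. Up to the difference between $M$ and $M-1$, the median bound of \cite{mueller} replaces $\Xi$ in this formula by its median $\ln2$.

For the converse, take $\lambda=M\omega_A$ in Proposition~\ref{prop}. By \eqref{layers} and \eqref{alpha},
\begin{equation}
g(A)+\frac1M\int H(\lambda)\,\dd\mu=\E\,\alpha(\Xi_\eta/M)=1-\varepsilon+f\,(\E\ln\Xi_\eta-\Delta+o(1)).
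\label{sphereconv}
\end{equation}
For $\Delta>-\gamma$ and small $\eta$, this is eventually below $1-\varepsilon$. This proves \eqref{maineq}.

\subsection{Maximal Power with $P\le N^{0.9}$}
\label{sec:low}

We keep $\lambda=M\omega_A$ and show that the bound \eqref{sphereconv} holds for all codes in the ball.

First observe that $\xi1_{\xi\le x}\le2\min(x,\xi)-\min(2x,\xi)$. With \eqref{alpha} and Lemma~\ref{lem:sp}, this gives
\[
\frac1M\int H(\lambda)\,\dd\mu\le2\,\E\bigl[\alpha(\Xi_\eta/M)-\alpha(\Xi_\eta/2M)\bigr]=O(1/s).
\]
Hence $g(A)\ge1-\varepsilon-O(1/s)$.

As in \cite{taricco}, we split the code by norm. Call a codeword of norm $B$ \emph{shallow} if $B\ge A/2$ and $A^2-B^2\le N$.

The cap that defines $\omega_A(\by,r)$ has cosine $(\|\by\|^2+A^2-r^2)/(2A\|\by\|)$. This increases with $\|\by\|$ in the range $\|\by\|^2\ge A^2-r^2$. Let $B$ be the norm of a shallow codeword, and suppose that $z\ge-A/2$, $z\ge-a/4$, and $\chi^2\ge3N/4$. Since $a\ge N^{0.05}$, these conditions fail with probability $o(1/s)$. When they hold,
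\[
(A+z)^2+\chi^2\ \ge\ (B+z)^2+\chi^2\ \ge\ A^2-\tfrac32N+\chi^2\ \ge\ A^2-R^2 .
\]
So, for the same $z,\chi,\nu$, moving the codeword out to norm $A$ does not increase $\lambda$. Thus $g(B)\le g(A)+o(1/s)$.

Every other codeword has $A^2-B^2\ge\frac34s^2$, so the loss in \eqref{deep} is at least $b^2/6$. The variable $\imath(A)$ has mean $NC$ and variance $NV$. After centering, it is distributed as a sum of $N$ i.i.d.\ terms from the two-dimensional span of $z$ and $1-z^2$. The Berry--Esseen theorem therefore holds for it with error $O(N^{-1/2})$, uniformly in $P$. With \eqref{msp}, we get
\[
\Pr\Bigl(\imath(B)>\ln\frac M{s^2}\Bigr)\le Q\Bigl(-q+\frac{b^2/6+\ln b-2\ln s+O(1)}{\sqrt{NV}}\Bigr)+O(1/s).
\]
We have $b^2\ge s^2/2$ for $P\le1$ and $b^2\ge N^{0.1}/4$ otherwise, so $b^2/\ln s\to\infty$. The right-hand side is therefore eventually smaller than $g(A)$.

Apply Proposition~\ref{prop} to the shallow codewords and \eqref{threshold} to the others. By subadditivity, the success probability is at most \eqref{sphereconv} plus $o(1/s)$. Lemma~\ref{lem:G} below shows that $G(a)\to0$ as $a\to\infty$. This proves \eqref{mainmax} for $P\le N^{0.9}$.

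\section{Ensembles With Several Shells}
\label{sec:shells}

\subsection{The Radial Gain}

Put $h_0=\frac12\ln(2\pi{\rm e})$. As in \cite{lmw}, we use that every probability density $\psi$ satisfies
\begin{equation}
I(D;D+z)\le-\E\ln\psi(D+z)-h_0 .
\label{dual}
\end{equation}
Mutual information is lower semicontinuous, so bounded $D$ suffice in \eqref{defG}.

\begin{lemma}
\label{lem:G}
The function $G$ is finite, positive, continuous, and strictly decreasing on $(0,\infty)$. It tends to $0$ as $a\to\infty$, and $G(a)=-\ln a-h_0+o(1)$ as $a\to0$. Given $a'>0$ and $\eta>0$, there is a density $\psi$ with Lipschitz logarithm such that
\begin{equation}
-\E\ln\psi(\delta+z)-a'\delta\le h_0+G(a')+\eta\qquad\text{for all }\delta\ge0 .
\label{kkt}
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_a(T)$ be proportional to ${\rm e}^{-aT}$ for $T\ge0$ and to ${\rm e}^{\sqrt aT}$ for $T<0$. With $T_-=\max(-T,0)$,
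\begin{equation}
-\ln\psi_a(T)-aT=\ln(a^{-1}+a^{-1/2})+(a+\sqrt a)\,T_- .
\label{psia}
\end{equation}
By \eqref{dual}, $G$ is finite, and it is at most $-\ln a-h_0+o(1)$ as $a\to0$. An exponential $D$ with mean $1/a$ has differential entropy $1-\ln a$, which gives $G(a)\ge-\ln a-h_0$.

Next insert $\psi=(1-\epsilon)\phi+\frac\epsilon2{\rm e}^{-|T|}$ into \eqref{dual}. Then
\[
G(a)\le\sup_{\delta\ge0}\Bigl[\min\Bigl\{\frac{\delta^2}2-\ln(1-\epsilon),\ \delta+1+\ln\frac2\epsilon\Bigr\}-a\delta\Bigr].
\]
Use the first entry for $\delta\le2a$ and the second otherwise. For large $a$, this gives $G(a)\le-\ln(1-\epsilon)$. Hence $G(a)\to0$.

If $D$ equals $\delta$ with probability $\epsilon$ and $0$ otherwise, then $I(D;D+z)/\epsilon\to\delta^2/2$ as $\epsilon\to0$. Taking $\delta>2a$ shows $G(a)>0$. As a supremum of affine functions, $G$ is convex. Continuity and strict monotonicity follow.

For the last claim, maximize \eqref{defG} at $a'$ over the distributions on $[0,L]$. The objective is weakly continuous on this compact set, so a maximizer exists \cite{smith}. Let $\psi^*$ be its output density. The derivative of the objective toward a point mass at $\delta\in[0,L]$ is nonpositive, that is,
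\[
-\E\ln\psi^*(\delta+z)-a'\delta\le h_0+G(a').
\]
Put $\psi={\rm e}^{-\eta}\psi^*+(1-{\rm e}^{-\eta})\frac{a'}4{\rm e}^{-a'|T|/2}$. The first summand gives \eqref{kkt} for $\delta\le L$. The second bounds the left-hand side of \eqref{kkt} by a constant minus $a'\delta/2$, where the constant does not depend on $L$. This gives \eqref{kkt} for $\delta>L$ if $L$ is large. Since $\psi^*$ and its derivative have Gaussian tails, $\ln\psi$ is Lipschitz.
\end{proof}

\subsection{Radial and Tangential Components}

It remains to prove \eqref{mainmax} for $P\ge N^{0.9}$, that is, for $a=N/A\le N^{0.05}$. Passing to a subsequence, we assume that $a$ converges in $[0,\infty]$. Define
\[
A_1=A+\frac N{2A},\qquad a_1=\frac{N-1}{A_1}=(1+o(1))\,a,\qquad T(\by)=A_1-\|\by\| .
\]
Let $r_\varepsilon$ satisfy $\Pr(\|\bz\|>r_\varepsilon)=\varepsilon$, and put
\[
W=N\ln\frac{\|\bz\|}{r_\varepsilon},\qquad M_0=\frac{S_NA_1^{N-1}{\rm e}^{h_0}}{v(r_\varepsilon)} .
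\]

Call the noise \emph{typical} if $|z|\le\ln N$, $\nu\le\ln N$, and $|\chi^2-N|\le\sqrt N\ln N$. This fails with probability $O(1/N)=o(f)$. For a codeword of norm $B$, we have $\|\by\|=B+z+\chi^2/(\|\by\|+B+z)$. Thus, uniformly for typical noise and $B\in[A/2,A]$,
\begin{equation}
T(\by)=\delta_B-z+O(N^{-0.4}),\qquad\delta_B=A_1-B-\frac N{2B}\ge0 .
\label{radial}
\end{equation}
The norm is therefore sent over a scalar Gaussian channel with nonnegative input. The tangential noise enters through $W$, whose distribution is nearly flat on this scale.

\begin{lemma}
\label{lem:flat}
Let $\zeta$ be a random variable such that $(\zeta,z)$ is independent of $\chi$, $\E\zeta=O(1)$, and $\E\zeta^2=O(N^{0.1})$. For any deterministic $\epsilon_N\to0$,
\[
\Pr(W\le\zeta+\epsilon_N)=1-\varepsilon+f\,(\E\zeta+o(1)).
\]
The density of $N\ln(R/r_\varepsilon)$ is $O(f)$ everywhere, and it is $(1+o(1))f$ at arguments of size $o(\sqrt N)$.
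\end{lemma}

\begin{proof}
Let $X^2$ be chi-square with $N+O(1)$ degrees of freedom. By Stirling's formula, the density of $\sqrt{2N}\ln(X/r_\varepsilon)$ converges uniformly to $\phi(\cdot+q)$ and has a uniformly bounded derivative. Since $V\to\frac12$, the choice $X=R$ gives the second claim.

For typical noise, $W=W'+z^2/2+o(1)$ with $W'=N\ln(\chi/r_\varepsilon)$. The density of $W'$ is $(1+o(1))f$ at zero and has derivative $O(1/N)$. Conditioning on $(\zeta,z)$ and expanding to first order gives
\[
\Pr(W\le\zeta+\epsilon_N)=\Pr(W'\le0)+f\,(\E\zeta-\tfrac12+o(1))+O(N^{-0.9}).
\]
Subtract the same formula for $\zeta=\epsilon_N=0$, whose left-hand side is $1-\varepsilon$.
\end{proof}

\subsection{Ensemble Average}

Fix a bounded $D\ge0$, with $D=0$ if $a\to\infty$, and let $p_D$ be the density of $D+z$. Draw i.i.d.\ codewords with uniform direction and independent depth distributed as $D$. As in \cite{mueller}, the average success probability is $\E(1-\bar\omega)^{M-1}$. Here $\bar\omega$ is the probability that another codeword lies within distance $\|\bz\|$ of $\by$.

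Suppose that the transmitted codeword has depth $D$, the other codeword has depth $D'$, and the noise is typical. Then \eqref{triangle} with $r=\|\bz\|$ has $u=D'-D+z+O(\ln N/A)$. By \eqref{cap},
\[
\omega_{A-D'}(\by,\|\bz\|)=(1+o(1))\frac{v_{N-1}(\|\bz\|^2-u^2)^{\frac{N-1}2}}{S_N\|\by\|^{N-1}}=(1+o(1))\frac{v(\|\bz\|)\,\phi(D-z-D')}{S_N\|\by\|^{N-1}} .
\]
By \eqref{radial}, $\|\by\|^{N-1}=A_1^{N-1}\exp(-a_1(D-z)+o(1))$. Averaging over $D'$ yields
\begin{equation}
\ln(M\bar\omega)=\ln\frac M{M_0}+W+h_0+\ln p_D(D-z)+a_1(D-z)+o(1).
\label{level}
\end{equation}
For typical noise, $\bar\omega\to0$, and so $(1-\bar\omega)^{M-1}=\exp(-(1+o(1))M\bar\omega)$. This is the conditional probability that $\ln(M\bar\omega)+o(1)\le\ln\Xi$. For bounded $\ln(M/M_0)$, Lemma~\ref{lem:flat} now gives the success probability
\begin{equation}
1-\varepsilon+f\Bigl(I(D;D+z)-a_1\E D-\gamma-\ln\frac M{M_0}+o(1)\Bigr).
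\label{ensemble}
\end{equation}

For $D=0$, we have $\bar\omega=\omega(\Theta)$. The same calculation with $1$ in place of $\Xi$ gives $\alpha(1/M)=1-\varepsilon-f\,(\ln(M/M_0)+o(1))$. Hence
\begin{equation}
\Msp=(1+o(1))\,M_0 .
\label{m0}
\end{equation}
If $a$ has a positive or infinite limit, achievability in \eqref{mainmax} follows from \eqref{ensemble} with a nearly optimal $D$.

If $a\to0$, draw the codewords uniformly from the ball of radius $A$. Then $\bar\omega\le v(\|\bz\|)/v(A)$, and $v(A)=(1+o(1))S_NA_1^{N-1}/a$. By Lemma~\ref{lem:G},
\[
\ln(M\bar\omega)\le\ln(M/M_0)-G(a)+W+o(1).
\]
Achievability again follows from Lemma~\ref{lem:flat}.

\subsection{Converse}

Let $M=\lceil M_0{\rm e}^{G(a)+\Delta}\rceil$ with $\Delta>-\gamma$, and fix $\eta$. If $a\to0$, let $\psi=\psi_{a_1}$. Otherwise, choose $a'<\lim a$ with $G(a')<\lim G(a)+\eta$ and take $\psi$ from Lemma~\ref{lem:G}. Put
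\[
k(T)=-\ln\psi(T)-a_1T-h_0-G(a).
\]
By \eqref{kkt} or \eqref{psia}, for large $N$:
\begin{enumerate}
\item $k$ is Lipschitz with constant $O(N^{0.05})$.
\item $\E k(\delta-z)\le2\eta$ for all $\delta\ge0$.
\item $k(T)/\sqrt N\to0$ in probability if $T$ has density $\psi$.
\end{enumerate}

We apply Proposition~\ref{prop} with
\[
\lambda(\by,r)=Mv(r)\,\tilde\psi(\by),\qquad\tilde\psi(\by)=\frac{\psi(T(\by))\,{\rm e}^{a_1T(\by)}}{S_NA_1^{N-1}} .
\]
Then $\ln\lambda=N\ln(r/r_\varepsilon)+\Delta-k(T(\by))+o(1)$.

For typical noise, $N\ln(R/r_\varepsilon)=W+\nu+o(1)$. By \eqref{radial} and the first two properties of $k$, the event $\lambda<\Xi_\eta$ then implies $W\le\zeta+o(1)$, where
\[
\zeta=\ln\Xi_\eta-\nu-\Delta+2\eta+k(\delta_B-z)-\E k(\delta_B-z).
\]
The first property gives $\E\zeta^2=O(N^{0.1})$. So Lemma~\ref{lem:flat} shows, uniformly for $B\in[A/2,A]$,
\begin{equation}
g(B)\le1-\varepsilon+f\,(\E\ln\Xi_\eta-1-\Delta+2\eta+o(1)).
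\label{gbound}
\end{equation}

The remaining term of Proposition~\ref{prop} is
\[
\frac1M\int H(\lambda)\,\dd\mu=\int\tilde\psi(\by)\ \E\,\frac{H(\lambda(\by,R))}{\lambda(\by,R)}\ \dd\by .
\]
The function $x\mapsto H({\rm e}^x){\rm e}^{-x}$ is the probability density of $\ln\Xi_\eta+\nu$. By Lemma~\ref{lem:flat}, the expectation is therefore always $O(f)$, and it is $(1+o(1))f$ when $k(T(\by))=o(\sqrt N)$. Since $(\|\by\|/A_1)^{N-1}\le{\rm e}^{-a_1T(\by)}$, the image of $\tilde\psi(\by)\dd\by$ under $T$ is dominated by $\psi(T)\dd T$. The third property of $k$ thus gives
\begin{equation}
\frac1M\int H(\lambda)\,\dd\mu\le(1+o(1))f .
\label{hbound}
\end{equation}

Finally, consider codewords with $B<A/2$. They lose at least $3s^2/16$ in \eqref{deep}. By \eqref{msp}, \eqref{m0}, and Lemma~\ref{lem:G}, we have $\ln M\ge NC-O(s)$. Chebyshev's inequality in \eqref{threshold} shows that these codewords add only $O(s^{-2})$ to the success probability.

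Adding \eqref{gbound} and \eqref{hbound}, every code has success probability at most
\[
1-\varepsilon+f\,(\E\ln\Xi_\eta-\Delta+2\eta+o(1)).
\]
For small $\eta$, this is eventually below $1-\varepsilon$. Every sequence has a subsequence covered by this section or by Section~\ref{sec:low}, so Theorem~\ref{thm:main} is proved.

The first part of Corollary~\ref{cor} follows from Lemma~\ref{lem:G}. That lemma also gives $G(a)=\ln(1+1/a)+O(1)$. For $P\ge1$ we have $a/2\le b\le a$, and for $P\le1$ both $a$ and $b$ tend to infinity. Hence $\ln b+G(a)=\ln(1+b)+O(1)$, and the second part follows from \eqref{msp}.

\section{Exponentially Small Error Probability}
\label{sec:exp}

This section proves Theorem~\ref{thm:exp}. Here $A$ is of order $N$. Let $n(\by,r)$ be the number of codewords within distance $r$ of $\by$. By \eqref{layers}, the error probability is
\begin{equation}
P_{\rm e}=\frac1M\int(n-1)_+\,\dd\mu .
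\label{pe}
\end{equation}

\subsection{The Dominant Region}

Define $r_0$ by $Mv(r_0)=S_NA^{N-1}$. The assumption on the rate gives $r_0^2/N\to1+\rho$. We use the coordinates
\[
w=N\ln(r/r_0),\qquad T=A+c_0-\|\by\|,\qquad\text{where }c_0=\lim\frac{r_0^2}{2A}=\frac{(1+\rho)a_0}2 .
\]
Let $\pi(w)$ be the density of $N\ln(R/r_0)$. Its logarithmic derivative is $(N+2-r^2)/N$. Thus $\pi$ is log-concave, and $\pi(w)=(1+o(1))\,\pi(0){\rm e}^{-\rho w}$ for bounded $w$.

For bounded $w$, $T$, and depth $\delta$, we have $u=\delta-T+o(1)$ in \eqref{triangle}. With \eqref{cap}, and after integrating $\mu$ over the direction of $\by$, we get
\begin{align}
M\omega_{A-\delta}&=(1+o(1))\,{\rm e}^{w+a_0(T-c_0)}\,p_{\delta,\rho}(T),\label{loc1}\\
\dd\mu/M&=(1+o(1))\,\pi(0)\,{\rm e}^{-(1+\rho)w-a_0(T-c_0)}\,\dd T\,\dd w,\label{loc2}
\end{align}
uniformly on bounded sets. Integrating first over $w$ gives, for $\xi>0$,
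\begin{equation}
\iint\bigl({\rm e}^{w+a_0(T-c_0)}p_{D,\rho}(T)-\xi\bigr)_+\,{\rm e}^{-(1+\rho)w-a_0(T-c_0)}\,\dd w\,\dd T=\frac{{\rm e}^{-\rho a_0c_0}}{\rho(1+\rho)}\,\xi^{-\rho}J(D).
\label{mellin}
\end{equation}

\subsection{Ensemble Average}

Let $D$ be bounded. Give the codewords fixed, uniformly bounded depths whose empirical distribution converges to that of $D$, and independent uniform directions. With $\Lambda=\sum_{\bc}\omega_{\|\bc\|}$, the average of \eqref{pe} is at most
\begin{equation}
\frac1M\int(\Lambda-1+{\rm e}^{-\Lambda})\,\dd\mu=\frac1M\int\E(\Lambda-\Xi)_+\,\dd\mu .
\label{ensexp}
\end{equation}

We check that large $|w|$ and $|T|$ are negligible. The integrand is at most $\Lambda\min(1,\Lambda)$, and $\Lambda\,\dd\mu/M$ is the joint distribution of the output and $R$. For $r\le r_0$, each cap has $\sin\theta\le r/\|\bc\|$. So \eqref{cap} gives $\Lambda=O({\rm e}^{w(1-1/N)})$ for $w\le0$. By log-concavity, $\pi(w)\le\pi(0){\rm e}^{-\rho_Nw}$ for all $w$, with $\rho_N\to\rho$. Since $0<\rho<1$, the region $|w|>K$ contributes an arbitrarily small multiple of $\pi(0)$ when $K$ is large. Given $R$ with $|w|\le K$, the noise is uniform in a ball of radius $O(\sqrt N)$, and $T$ is bounded in probability. So large $|T|$ is negligible as well.

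We may therefore insert \eqref{loc1}--\eqref{mellin} into \eqref{ensexp}. By \eqref{alpha}, the same calculation with $D=0$ and $1$ in place of $\Xi$ evaluates $\Psp$. In particular, $\Psp$ is of order $\pi(0)$. Since $\E\,\Xi^{-\rho}=\Gamma(1-\rho)$, the ratio of \eqref{ensexp} to $\Psp$ tends to $\Gamma(1-\rho)J(D)/J(0)$.

The depths can be chosen to meet the maximal power constraint if $D\ge0$. The average power constraint is eventually met if $\E D>0$. Conditioning a general $D$ on $|D|\le L$ increases $J$ by a factor of at most $\Pr(|D|\le L)^{-1-\rho}$, and
\begin{equation}
J(D+x)={\rm e}^{\rho a_0x}J(D).
\label{shift}
\end{equation}
Truncation and a small shift thus show that the infima of $J$ in Theorem~\ref{thm:exp} are achievable.

\subsection{Converse}

Consider any code, and let $F(x)$ be the fraction of its codewords with depth at least $x\in[0,A]$. Take a ball of radius $r\le r_0$ around such a codeword. At least half of it lies in the centered ball of radius $\sqrt{(A-x)^2+r_0^2}$, whose volume is $O(Mv(r_0){\rm e}^{-a_0x/3})$. Hence
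\[
\frac1{Mv(r)}\int(n-1)_+\,\dd\by\ge\frac{F(x)}2-O({\rm e}^{-w-a_0x/3}).
\]
Since $A=O(N)$, there is a constant $0<\epsilon\le a_0/6$ such that $(\ln\pi)'\le-\rho/2$ on $[-\epsilon A-1,0]$ for large $N$. Integrating over $w\in[-\epsilon x-1,-\epsilon x]$ gives
\begin{equation}
P_{\rm e}\ge\pi(0)\,{\rm e}^{\rho\epsilon x/2}\Bigl(\frac{F(x)}2-O({\rm e}^{-a_0x/6})\Bigr).
\label{tail}
\end{equation}

Optimal codes have $P_{\rm e}=O(\pi(0))$. By \eqref{tail}, the positive parts of their depths have uniformly exponential tails. Under each of the three constraints, the mean depth is nonnegative, so the negative parts have bounded means. Along a subsequence, the depth distribution therefore converges to that of an integrable $D$. Uniform integrability of the positive parts and Fatou's lemma give $\E D\ge0$. Under maximal power $D\ge0$, and under equal power $D=0$.

In \eqref{pe}, keep only the region $|w|,|T|\le K$ and the codewords with depth in $[-L,L]$, where $\pm L$ are not atoms of $D$. This can only decrease the integral. All remaining caps have $\cot\theta=(1+o(1))A/r_0$. If $\Lambda$ is their total area, Lemma~\ref{lem:caps} and \eqref{clip} show that the average of $(n-1)_+$ over the direction of $\by$ is at least $\E(\Lambda-\Xi_\eta)_+$.

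Now use \eqref{loc1} and \eqref{loc2}, and let $K,L\to\infty$. By monotone convergence and \eqref{mellin},
\[
\liminf\frac{P_{\rm e}}{\Psp}\ge\E[\Xi_\eta^{-\rho}]\,\frac{J(D)}{J(0)}
\]
along the subsequence. As $\eta\to0$, the first factor tends to $\Gamma(1-\rho)$. This matches the achievability bound. It also shows that the infima are attained, and hence that they are positive.

\subsection{Comparison of the Ensembles}

Start from $D=0$ and move a small probability to depth $\delta$. The derivative of $J$ with respect to that probability is
\[
(1+\rho)\Bigl(\int p_{0,\rho}(T)^\rho\,{\rm e}^{\rho a_0T}p_{\delta,\rho}(T)\,\dd T-J(0)\Bigr).
\]
The integral vanishes as $\delta\to\infty$, so $j_{\max}<1$. A minimizer for maximal power thus has $\E D>0$. Subtracting its mean and using \eqref{shift} gives $j_{\rm av}<j_{\max}$. This completes the proof of Theorem~\ref{thm:exp}.

The depths of the i.i.d.\ Gaussian ensemble spread over a range of order $\sqrt P$. For every fixed $x$, it has $F(x)\to\frac12$ in probability. By \eqref{tail}, its error probability exceeds $\Psp$ by an unbounded factor in the regime of Theorem~\ref{thm:exp}. The best codes in this regime do use the radial dimension, but within a layer whose thickness is of the order of the noise amplitude.

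\section{Numerical Bounds on the Threshold}
\label{sec:num}

By Lemma~\ref{lem:G}, there is a unique $p^*$ with $G(1/\sqrt{p^*})=\gamma$. Theorem~\ref{thm:main} shows that it has the property claimed in Corollary~\ref{cor}. Two standard bounds for the optical intensity channel, cf.\ \cite{lmw}, locate it.

For an exponential $D$ with mean $7$, the entropy power inequality gives
\[
G\bigl(1/\sqrt{52}\bigr)\ge\frac12\ln\Bigl(1+\frac{49{\rm e}}{2\pi}\Bigr)-\frac7{\sqrt{52}}>0.579>\gamma .
\]
With $\psi(T)$ proportional to $\exp(-aT-T_-^2/2)$, inequality \eqref{dual} gives
\[
G(a)\le\ln\Bigl(\frac1a+\sqrt{2\pi}\,{\rm e}^{a^2/2}Q(-a)\Bigr)+\frac14-h_0 .
\]
At $a=1/\sqrt{17}$, this is below $0.566<\gamma$. Hence $17<p^*<52$, which completes the proof of Corollary~\ref{cor}.

\section{Conclusions}
\label{sec:conc}

At fixed error probability and large blocklength and energy, no choice of codeword directions improves on independent uniform directions by more than a factor $1+o(1)$ in code size. What remains to be designed under a maximal power constraint is the distribution of the norms, and this is a scalar capacity problem governed by the single parameter $P/N$. A single shell is asymptotically optimal when $P/N\to0$, and the uniform distribution in the ball when $P/N\to\infty$. In between, the depths should follow an optimal input of the optical intensity channel.

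The results are asymptotic and come without a rate of convergence, so they do not certify numerical values at the short blocklengths considered in \cite{mueller}. For exponentially small error probability, only $P$ proportional to $N$ and rates above the critical rate were treated.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:sp}}

We have $\cot\Theta=(A+z)/\chi$. Put $\kappa=\sqrt{1+P/2}$ and $U=\sqrt N(1-\sqrt N/\chi)$, and consider
\[
X=\frac{\sqrt N(\sqrt P-\cot\Theta)}\kappa=\frac{\sqrt P\,U-z\sqrt N/\chi}\kappa=\frac{\sqrt P\,(1+z/A)\,U-z}\kappa .
\]
By Stirling's formula, the density of $U$ is bounded and converges locally uniformly to that of $\mathcal N(0,\frac12)$.

We claim that the density of $X$ is bounded and converges locally uniformly to $\phi$. We may assume that $P$ converges in $[0,\infty]$. Conditioning on $\chi$, the density at $x$ is
\[
\E\Bigl[\frac{\kappa\chi}{\sqrt N}\,\phi\Bigl(\frac\chi{\sqrt N}\,(\sqrt P\,U-\kappa x)\Bigr)\Bigr].
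\]
This proves the claim if the limit of $P$ is finite. If $P\to\infty$, the same formula shows that the event $z<-A/2$ contributes at most $\kappa\phi(A/2)=o(1)$ to the density. On its complement, condition on $z$ and use the last expression for $X$. The coefficient of $U$ is bounded away from zero and tends to $\sqrt2$, while $z/\kappa\to0$. Dominated convergence proves the claim.

Put $t(x)=\sqrt P-\kappa x/\sqrt N$. The event $X\le x$ is the event $t(x)(\chi-\sqrt N)-z\le\kappa x$. By the Berry--Esseen theorem for $\chi^2$, the distribution function of $\chi-\sqrt N$ is within $O(N^{-1/2})$ of that of $\mathcal N(0,\frac12)$. For bounded $x$, we also have $\sqrt{1+t(x)^2/2}=\kappa(1+O(N^{-1/2}))$. Hence $\Pr(X>x)=Q(x)+O(N^{-1/2})$, and the $(1-\varepsilon)$-quantile of $X$ is $x_\varepsilon=q+O(N^{-1/2})$.

Let $\ell(x)=\ln\omega(\operatorname{arccot}t(x))$. Then $\ln\omega(\Theta)=\ell(X)$ and $\ln\Msp=-\ell(x_\varepsilon)$. Since $\kappa/A\le1/s$, we have $|t(x)/\sqrt P-1|\le|x|/s$. For $|x|\le s/2$, formula \eqref{cap} gives
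\begin{align*}
-\ell(x)&=\frac N2\ln(1+t^2)+\ln\frac{\sqrt{2\pi N}\,t}{1+t^2}+o(1),\\
\ell'(x)&=(1+o(1))\,\frac{\kappa\sqrt N\,t}{1+t^2},
\end{align*}
where $t=t(x)$. Note that $\kappa b=\sqrt{NV}$.

Expand the first line around $t=\sqrt P$ at $x=x_\varepsilon$. The linear term is $-\sqrt{NV}x_\varepsilon$, and the quadratic remainder is $O(\kappa^2/(1+P))=O(1)$. This proves \eqref{msp}.

By the second line, $\ell'(x)=(1+o(1))\sqrt{NV}$ for bounded $x$. Together with the convergence of the density of $X$, this gives the linear expansion of $\alpha$.

Finally, $\ell'$ is at least a constant times $s$ on $|x|\le s/2$, and the density of $X$ is bounded. This gives the last bound of the lemma for arguments up to a small constant times $s^2$ in absolute value. For larger arguments, that bound is trivial. \hfill$\square$

\end{document}
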